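# Lyapunov Stability of Neural Observers Is Undecidable, Even with a Single Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural observer corrects a model of the plant by passing the output error through a neural network. The known linear matrix inequality (LMI) tests for its convergence are conservative. We prove that no exact test exists. At a fixed order, convergence is undecidable even when the plant is an integrator chain and the network is one tanh neuron with a shortcut connection. The same holds for Lyapunov stability and global asymptotic stability of a continuous-time linear system in feedback with a single tanh. Hence no mechanically checkable family of certificates covers all convergent observers. Exponential convergence is shown to be coNP-hard at a fixed order. The main tool is a realization theorem: by choosing only the linear part of the loop, one neuron can be made to produce an essentially arbitrary polynomial amplitude equation, while every solution is brought into the region where that equation holds.

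## I. Introduction

Neural networks (NNs) are increasingly placed inside estimation and control loops, where their effect on stability must be certified. A standard method encloses each activation function in a sector and solves an LMI [2]. Chen, Cai, Chen, Xu, and Chu [1] used it to certify *neural observers*, whose output injection is a residual NN. Their certificate has since been scaled to large networks [3].

The question behind [1] is whether a concise condition can tell if a given NN works in the observer. Its experiments include a network that fails the LMI and still estimates the state. Its conclusion proposes piecewise sectors for tanh as a remedy. This suggests a sharper question: *can any refinement, even one that uses the activation function exactly, recognize all networks that work?*

Existing impossibility results do not answer it. In discrete time, stability is NP-hard for systems with one switching hyperplane [4] and undecidable for saturated linear systems [5]. Iterated narrow networks are Turing complete [6]. In continuous time, Korda [7] proved that Lyapunov stability of polynomial vector fields is undecidable, and reported analogous results for global asymptotic and exponential stability. Shevchenko, Liu, and Liu [8] settled global asymptotic stability of homogeneous fields. These undecidability results use nonlinearities in several variables. In a single-output neural observer the network sees only one scalar. With one neuron, the error obeys a classical Lur'e equation with a fixed, monotone, time-invariant nonlinearity. To our knowledge, undecidability has not been established for this class.

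### A. Paper Contribution

**(1)** We show that one tanh neuron realizes, up to scale, every homogeneous polynomial amplitude equation of odd degree at least three that preserves the coordinate hyperplanes (Theorem 1). The remainder is dissipative, and the loop is controlled globally. The closest result is that of Choi and LeBlanc [9], who realize amplitude equations in scalar delay equations by choosing the nonlinearity. Here the nonlinearity cannot be chosen. Multiple Hopf bifurcations with a scalar nonlinearity are studied in [10].

**(2)** We encode any Diophantine equation in the weights of a one-neuron observer (Theorem 2). The observer converges exactly when the equation has no solution.

**(3)** We deduce that convergence is undecidable and has no complete certificate scheme (Corollary 1), and that exponential convergence is coNP-hard (Corollary 2). The neuron count is sharp, since the Routh–Hurwitz test decides the case of no neurons.

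Several ingredients are classical. The amplitude formula is a Manley–Rowe balance [11] and resembles the golden rule for radiation damping [12]. The global argument uses a Popov-type energy. Testing integrality with periodic functions goes back to Richardson [13], and the test is stabilized here by a phase-locked loop.

Sections II and III describe the observer and the problems. Section IV analyzes the one-neuron loop, and Section V gives the main results. The longer proofs are in the appendices.

### B. Mathematical Notation

- For $m\in\mathbf Z^n$, let $|m|=\sum_k|m_k|$. The unit vectors are $e_k$.
- For $z\in\mathbf C^n$, put $I_k=|z_k|^2$ and $r=\sum_kI_k$. The monomial $z^{[m]}$ is the product of the factors $z_k^{m_k}$ for $m_k\ge0$ and $\bar z_k^{-m_k}$ for $m_k<0$.
- $\mathcal K_{n,d}$ is the space of homogeneous polynomial maps $F:\mathbf R^n\to\mathbf R^n$ of degree $d$ such that $I_k$ divides $F_k(I)$ for each $k$. It carries any fixed norm.
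- The letters $c,C$ denote positive constants that may change from line to line.

## II. Neural Observer

Consider the integrator chain $x^{(N-1)}=\mathcal F+b_0u$ with measured output $x$ and total uncertainty $\mathcal F$. Put $x_i=x^{(i-1)}$ for $i<N$ and $x_N=\mathcal F$. The neural observer of [1] is

$$\dot{\hat x}_i=\hat x_{i+1}+\epsilon^{N-1-i}\pi_i\big(\epsilon^{1-N}(x_1-\hat x_1)\big),\qquad i=1,\dots,N,$$

where $\hat x_{N+1}=0$ and $b_0u$ is added to equation $N-1$. We use the smallest nonlinear residual network,

$$\pi(y)=l\,y+b\tanh y,\qquad l,b\in\mathbf R^N .$$

Let $\mathcal F$ be constant, and put $\eta_i=\epsilon^{i-N}(x_i-\hat x_i)$. In the time $t/\epsilon$,

$$\dot\eta=\mathcal A\eta-l\,y-b\tanh y,\qquad y=\mathcal C\eta=\eta_1, \tag{1}$$

where $\mathcal A$ is the upper shift matrix.

**Remark 1.** The observer $\dot{\hat x}=A\hat x+Bu+\pi(Cx-C\hat x)$ of any observable single-output plant also leads to (1). One passes to observer canonical form and absorbs the first column into $l$. Our results therefore apply to every such plant with rational data and the relevant order.

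## III. Problem Formulation

**Definition 1.** The weights $(l,b)$ are *convergent* if every solution of (1) tends to zero. They are *exponentially convergent* if the origin is globally exponentially stable.

These properties make a given network a witness to neural observability and neural exponential observability in the sense of [1].

**Definition 2.** A *certificate scheme* is an algorithm that reads rational weights and a finite string, and accepts only if the weights are convergent. It is *complete* for a class of weights if each member of the class is accepted with some string.

The string may describe a rational solution of an LMI, piecewise sectors and multipliers, or a formal proof in a sound proof system.

**Problem 1.** Can convergence of rational weights be decided? If not, is there at least a complete certificate scheme?

**Problem 2.** Do all exponentially convergent weights have short certificates?

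## IV. Amplitude Representation of a Single Neuron

### A. Neuron Isolation and the Nominal Loop

Put $\psi(y)=y-\tanh y=y^3/3+\cdots$. Given

$$G=\mathsf n/\mathsf d,\qquad \mathsf d=s^N+\sum_{i=1}^N\mathsf d_is^{N-i},\qquad \mathsf n=\sum_{i=1}^N\mathsf n_is^{N-i},$$

choose $l_i=\mathsf d_i+\mathsf n_i$ and $b_i=-\mathsf n_i$. Then (1) is the observer canonical form of

$$\mathsf d(\tfrac{d}{dt})\,y=-\mathsf n(\tfrac{d}{dt})\,\psi(y). \tag{2}$$

The linearization at zero has characteristic polynomial $\mathsf d$. The matrix $\mathcal A-l\mathcal C$ has characteristic polynomial $\mathsf d+\mathsf n$.

Fix $n\ge2$ and an odd $d\ge3$. Let $M=2d+3$ and $\omega_k=(2M+1)^{k-1}$ for $k=1,\dots,n$. Then $m\mapsto m\cdot\omega$ is injective on $\{|m|\le M\}$. Define

$$\mathcal W=\{m\cdot\omega>0:|m|\le d\},\qquad L=2M|\mathcal W|+1,\qquad W(s)=\frac{s\prod_{\omega'\in\mathcal W}(s^2+\omega'^2)^M}{(s+1)^L}.$$

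Partial fractions give a proper rational function $Z$ with $Z(s)+Z(-s)=2W(s)W(-s)$. It has rational coefficients, and its only pole is $-1$, of order exactly $L$. Since $Z(0)=0$, the filter $H_0=Z/s$ is stable and strictly proper. For real $\Omega$,

$$-\Omega\operatorname{Im}H_0(\mathrm i\Omega)=\operatorname{Re}Z(\mathrm i\Omega)=|W(\mathrm i\Omega)|^2. \tag{3}$$

A real, strictly proper $H_1$ with denominator $(s+1)^L$ is *admissible* if it vanishes to order at least $M$ at $\mathrm i\,m\cdot\omega$ whenever $0<|m|<d$. We use the loops

$$G(s)=\gamma\Big(\sum_{k=1}^n\frac{\omega_k^2}{s^2+2\nu s+\omega_k^2}+H(s)\Big),\qquad H=H_0+H_1, \tag{4}$$

with $\mathsf d=(s+1)^L\prod_k(s^2+2\nu s+\omega_k^2)$ and $N=L+2n$. The *nominal loop* has $H_1=0$ and $\nu=0$.

**Lemma 1.** For all sufficiently small $\gamma>0$, the nominal loop has $\mathcal A-l\mathcal C$ Hurwitz, and all its solutions tend to zero.

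*Proof.* See Appendix II. ∎

### B. The Amplitude Equation

The neuron transfers energy from the $n$ oscillators to their combination frequencies $m\cdot\omega$. The next lemma shows that the values of $\operatorname{Im}H$ at those frequencies determine how the amplitudes evolve.

**Lemma 2.** Fix $\gamma>0$. For admissible $H_1$ and real $\nu$ near zero, there are coordinates $(z,\zeta)\in\mathbf C^n\times\mathbf R^L$ centered at the origin. They are defined on a ball of fixed radius, depend $C^1$ on the parameters, and have the following properties.

(i) While a solution remains in the chart,

$$|\zeta(t)|\le Ce^{-t/2}|\zeta(0)|,\qquad \dot I=J(I)+O(r^{d+5/2})+O(|\zeta|),$$

uniformly in the parameters. Here $J$ is a polynomial of degree at most $d+2$ whose coefficients are $C^1$ in $(H_1,\nu)$. It has no constant term, and its linear part is $-2\nu I$.

(ii) Let $\nu=0$. There are real polynomials

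$$\Omega_k(I)=\omega_k+\tfrac12\gamma\omega_k(2r-I_k)+O(r^2) \tag{5}$$

and complex polynomials $\psi_m(I)$ with the following property. Put

$$S_k(I)=\gamma^2\omega_k\sum_m m_k\operatorname{Im}H(\mathrm i\,m\cdot\Omega)\,|\psi_m|^2\,|z^{[m]}|^2, \tag{6}$$

summed over all $m$ with $m\cdot\omega>0$ and $|m|\in\{3,5,\dots,d+2\}$. If $S=O(r^e)$ for an integer $e\le d+2$, then $J=S+O(r^{e+1})$.

(iii) For these $m$, the number $\psi_m(0)$ is a fixed polynomial, with rational coefficients and nonzero constant term, in the values $G(\mathrm i\,m'\cdot\omega)$ with $3\le|m'|\le|m|-2$.

*Proof.* See Appendix II. ∎

## V. Main Result

### A. One Neuron Realizes Every Amplitude Equation

**Theorem 1.** Let $n\ge2$ and let $d\ge3$ be odd. There are an order $N$, constants $c,C,\delta_0>0$, and weights $l,b$ that are polynomials in $(F,\tau,\nu)$ with rational coefficients, such that the following holds for $F\in\mathcal K_{n,d}$ with $\|F\|\le\delta_0$ and $\tau,\nu\in[0,\delta_0]$.

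(a) The matrix $\mathcal A-l\mathcal C$ is Hurwitz. If $\nu>0$, so is the linearization of (1) at zero.

(b) There is a chart $\{|z|,|\zeta|<\delta_0\}$ centered at the origin in which

$$|\zeta(t)|\le Ce^{-t/2}|\zeta(0)|,\qquad |\dot I-\tau F(I)-R(z)|\le C|\zeta|,$$

where

$$|R|\le C\varpi,\qquad \sum_kR_k\le-c\varpi,\qquad \varpi=\nu r+\tau r^{d+1}+r^{d+2}. \tag{7}$$

(c) For every $\delta_1\in(0,\delta_0)$ there is $\tau_0\in(0,\delta_0]$, independent of $F$, such that for $\tau,\nu\le\tau_0$ every solution of (1) visits $\{|z|,|\zeta|<\delta_1\}$.

*Proof.* See Appendix III. ∎

By (7), the remainder can disturb the prescribed dynamics only by draining a comparable amount of $r$. This allows an exact reduction although the realization is approximate.

### B. Diophantine Equations Can Be Encoded by Neural Observers

Fix $p\in\mathbf Z[x_1,\dots,x_j]$ and $1\le j_0\le j$. For a vector $a$ of $j_0$ positive integers, put $\mu_i=1/a_i$. A *witness* for $a$ is a point $x^*\in\mathbf Z^j$ with $p(x^*)=0$ and $x_i^*=a_i$ for $i\le j_0$.

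We first construct an auxiliary flow that earns a positive average reward only if a witness exists. Its state is

$$\xi=(\rho,X_1,\dots,X_j,v,w_0,\dots,w_j)\in\mathbf R^{j+1}\times\mathbf C^{j+2}.$$

For $\rho>0$, write $x_0=1/\rho$ and $x_i=X_i/\rho$. Given positive integers $\ell_1,\ell_2,\ell_3$, put

$$Q=\rho^{2\ell_2}+|1-v|^2,\qquad P=2\rho^{\ell_2}/Q.$$

Let $\xi'=f(\xi)$ be the following system in a time variable $\theta$, with $i=0,\dots,j$:

$$\begin{aligned}
v'&=\mathrm iv+\rho^{\ell_3}(1-|v|^2)v,\\
w_i'&=\mathrm ix_iw_i+\rho^{\ell_3}P\,(1-w_i),\\
x_i'&=-\rho^{2\ell_3}P\operatorname{Im}w_i .
\end{aligned}\tag{8}$$

In the coordinates $\xi$, this means $\rho'=-\rho^2x_0'$ and $X_i'=\rho(x_i'-X_ix_0')$. The reward is

$$g=\rho^{4\ell_3}P\,(1-\rho^{-\ell_1}E),\qquad E=p(x)^2+\sum_{i=1}^{j_0}(\mu_ix_i-1)^2+\sum_{i=1}^j|1-w_i|^2 .$$

The kernel $P$ samples the state once per revolution of the clock $v$. An oscillator $w_i$ can be close to $1$ at successive samples only if its frequency $x_i$ is close to an integer.

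Let $\mathcal B=\{0\le\rho\le\frac14,\ |X_i|,|v|,|w_i|\le2\}$. Fix a simplex $\Delta$ with rational vertices, apex $(\frac12,0,\dots,0)$, and base in $\{\rho=0\}$. The barycentric coordinate of the apex is $2\rho$. Take the base so large that all other barycentric coordinates are positive on $\mathcal B$.

**Proposition 1.** The exponents can be chosen independently of $a$, with $\ell_2=2\ell_1+2$ and $\ell_3\ge\max(2\ell_2+2,\ell_1+\deg p)$, so that the following holds.

(i) If $a$ has no witness, there is $h\in C^1(\Delta)$ with $g+\nabla h\cdot f\le0$ on $\Delta\cap\{\rho>0\}$. Its $C^1$ norm is bounded independently of $a$.

(ii) Let $x^*$ be a witness. Let $x_0^*\ge\|x^*\|_\infty$ be an integer above a threshold that depends only on $p$ and $j_0$. Put $\rho_*=1/x_0^*$ and $\delta=\rho_*^{\ell_3}$. There is an initial point such that any solution of $\xi'=f(\xi)+D(\theta)$ from it has these properties for as long as $|D|\le\delta^3$:

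- it stays in $\mathcal B\cap\{\rho_*/2\le\rho\le2\rho_*\}$, and $\frac12\le(\arg v)'\le2$;
- $\int|g|\,d\theta\le7\delta^4$ over each full or partial revolution of $v$;
- $\int g\,d\theta\ge6\delta^4$ over each full revolution.

*Proof.* See Appendix I. ∎

**Theorem 2.** For every $p$ and $j_0$ there are integers $N,K$ and polynomial maps $l,b:\mathbf R^{j_0+1}\to\mathbf R^N$ with rational coefficients such that the following holds. For every $a$ and every $\nu\in[0,1]$, give (1) the weights $l(\mu,\nu)$, $b(\mu,\nu)$. Then $\mathcal A-l\mathcal C$ is Hurwitz, and for $\nu>0$ so is the linearization at zero. Moreover:

**(I)** If $a$ has no witness, the origin is globally asymptotically stable. If also $\nu>0$, it is globally exponentially stable.

**(II)** If $a$ has a witness $x^*$ and $\nu\le(2+\|x^*\|_\infty)^{-K}$, some solution stays bounded away from the origin. If $\nu=0$, the origin is also Lyapunov unstable.

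*Proof.* See Appendix III. ∎

### C. Consequences for Verification

**Corollary 1.** There is an order $N$ at which each of the following properties of (1) is undecidable from $l,b\in\mathbf Q^N$: convergence, Lyapunov stability, local asymptotic stability, and global asymptotic stability. No certificate scheme is complete for the globally asymptotically stable weights of this order. It is also undecidable whether a polynomial curve of weights with rational coefficients is exponentially convergent for all $\nu\in(0,1]$.

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [14], every recursively enumerable set of positive integers is the set of $a$ having a witness, for some $p$ with $j_0=1$. Choose a nonrecursive such set. Theorem 2 supplies fixed rational polynomials, so the weights are computable from $a$.

At $\nu=0$, all four properties hold if $a$ has no witness, and all fail otherwise. A complete scheme would enumerate the $a$ without a witness, which would make the chosen set recursive. The last assertion follows by leaving $\nu$ free. ∎

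**Corollary 2.** At some fixed order, deciding exponential convergence is coNP-hard. This remains true when the linearization at zero and $\mathcal A-l\mathcal C$ are both Hurwitz. Unless NP = coNP, no polynomial-time scheme with certificates of polynomial length is complete for exponentially convergent weights.

*Proof.* Given positive integers $a_1,a_2,a_3$ in binary, it is NP-complete to decide whether $a_1y_1^2+a_2y_2=a_3$ has a solution in positive integers [15]. Write each $y_i$ as one plus a sum of four squares. This gives a polynomial $p$ with $j_0=3$ whose witnesses satisfy $\|x^*\|_\infty\le\max_ia_i$.

Take $\nu=(2+\max_ia_i)^{-K}$. The weights are computable in polynomial time. They are exponentially convergent if the equation has no solution, and not convergent otherwise. ∎

Thus both parts of Problem 1 have negative answers, and so does Problem 2 unless NP = coNP.

## VI. Conclusion and Future Work

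Finer descriptions of tanh, such as the piecewise sectors proposed in [1], may enlarge the set of certified observers. They cannot make it complete, even for one neuron. Conservatism is therefore unavoidable, which supports training networks subject to a certificate, as in [3], rather than verifying arbitrary networks afterwards.

Three questions remain. The order $N$ obtained here is very large, and the smallest undecidable order is unknown. The proof uses the Taylor expansion of tanh and does not cover ReLU. Finally, for exponential convergence of a single observer we prove coNP-hardness but do not settle decidability.

## Appendix I. Proof of Proposition 1

All constants are independent of $a$.

### A. No Witness

Let $\Phi_\theta$ fix $\rho,X$ and send $v\mapsto e^{\mathrm i\theta}v$ and $w_i\mapsto e^{\mathrm ix_i\theta}w_i$. Let $f_0$ be its generator. On $\Delta\cap\{\rho>0\}$ and its images under this flow, $\xi$ is bounded, $\rho\le\frac12$, and $|x_i|\le C/\rho$.

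**Step 1: two samples detect the absence of a witness.** The triangle inequality gives

$$|1-w_i|+|1-e^{2\pi\mathrm ix_i}w_i|\ge|1-e^{2\pi\mathrm ix_i}|\ge4\operatorname{dist}(x_i,\mathbf Z).$$

Let $k\in\mathbf Z^j$ be nearest to $(x_1,\dots,x_j)$. It is not a witness. So either $|p(k)|\ge1$, or $k_i\ne a_i$ for some $i\le j_0$. In the second case $|\mu_ik_i-1|\ge1/(2+2|k_i|)\ge c\rho$, as one sees by treating $a_i\ge2|k_i|$ and $a_i<2|k_i|$ separately.

Between $x$ and $k$, the functions $p$ and $\mu_ix_i-1$ have Lipschitz constants at most $C\rho^{-\deg p}$. Hence

$$c\rho\le C\rho^{-\deg p}\,(E+E\circ\Phi_{2\pi})^{1/2}.$$

Since $\rho\le\frac12$, we can fix $\ell_1$ so that $E+E\circ\Phi_{2\pi}\ge4\rho^{\ell_1}$. Put $g_0=P(1-\rho^{-\ell_1}E)$. As $P\circ\Phi_{2\pi}=P$,

$$g_0+g_0\circ\Phi_{2\pi}\le-2P\le-c\rho^{\ell_2}.$$

**Step 2: construction of $h$.** Define

$$h_0=\int_0^{4\pi}\Big(1-\frac{\theta}{4\pi}\Big)\,g_0\circ\Phi_\theta\,d\theta,\qquad h=\rho^{4\ell_3}h_0 .$$

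Integration by parts gives

$$g_0+\nabla h_0\cdot f_0=\frac1{4\pi}\int_0^{4\pi}g_0\circ\Phi_\theta\,d\theta\le-c\rho^{\ell_2}.$$

Because $Q\ge\rho^{2\ell_2}$, we have $|h_0|+|\nabla h_0|\le C\rho^{-\ell}$ for some $\ell$. Also $|f-f_0|\le C\rho^{\ell_3-\ell_2}$. Here $c,C,\ell$ do not depend on $\ell_3$. Since $f_0$ preserves $\rho$,

$$g+\nabla h\cdot f\le\rho^{4\ell_3}\big(-c\rho^{\ell_2}+C\ell_3\,\rho^{\ell_3-\ell_2-\ell-1}\big).$$

For large $\ell_3$ this is nonpositive on $0<\rho\le\frac12$. Moreover, $h$ and $\nabla h$ then tend to zero uniformly as $\rho\to0$. Extending $h$ by zero proves (i).

### B. A Witness Exists

Put $\sigma=\rho_*^{\ell_2}$ and $\varepsilon=\rho_*^{\ell_1}$. Then $\sigma=\varepsilon^2\rho_*^2$ and $\delta\le\sigma^2\rho_*^2$. Introduce coordinates by

$$v=(1+\delta\tilde v)e^{\mathrm i\phi},\qquad w_i=\tilde w_ie^{\mathrm ix_i^*\phi},\qquad x_i=x_i^*+\delta\tilde x_i\qquad(0\le i\le j).$$

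Let $\Xi=(\tilde v,\tilde w_i-1,\tilde x_i)$, and start at $\Xi=0$, $\phi=0$.

While $|\Xi|\le1$, we have $\rho=\rho_*(1+O(\delta))$ and $\phi'=1+O(\delta^3)$. We also have

$$P=P_*(\phi)\big(1+O(\delta/\sigma)\big),\qquad P_*(\phi)=\frac{2\sigma}{\sigma^2+|1-e^{\mathrm i\phi}|^2}.$$

The mean of $P_*$ is $2/\sqrt{4+\sigma^2}$. Since $|1-e^{\mathrm ix_i^*\phi}|\le|x_i^*|\,|1-e^{\mathrm i\phi}|$,

$$\int_0^{2\pi}P_*\,|1-e^{\mathrm ix_i^*\phi}|^2\,d\phi\le4\pi\varepsilon^2. \tag{9}$$

Substitution in (8) gives

$$\frac{d\tilde v}{d\phi}=-2\delta\tilde v,\qquad \frac{d\tilde w_i}{d\phi}=\delta\big(\mathrm i\tilde x_i\tilde w_i+P_*(1-\tilde w_i)\big),\qquad \frac{d\tilde x_i}{d\phi}=-\delta P_*\operatorname{Im}\tilde w_i,$$

up to errors whose absolute integral over a revolution is $O(\delta\varepsilon)$. Indeed, replacing $e^{\pm\mathrm ix_i^*\phi}$ by $1$ in the terms containing $P_*$ costs $O(\delta\varepsilon)$, by (9) and Cauchy–Schwarz. Replacing $P$ and $\rho$ costs $O(\delta^2/\sigma)$. The perturbation $D$ costs $O(\delta^2\rho_*^{-2})$.

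Thus $\Xi$ moves by $O(\delta)$ during a revolution, and its value at the end is

$$\Xi^+=\Xi+2\pi\delta\,\bar f(\Xi)+O(\delta\varepsilon).$$

Here $\bar f$ is the displayed field with $\delta$ and $P_*$ replaced by $1$. It does not depend on the witness and vanishes at $\Xi=0$. The eigenvalues of its linearization there are $-2$, $-1$, and the roots of $s^2+s+1$.

In a suitable Euclidean norm, on a fixed small ball, it follows that

$$\|\Xi^+\|\le(1-c\delta)\|\Xi\|+C\delta\varepsilon .$$

For large $x_0^*$, induction gives $\Xi=O(\varepsilon)$ at all times. This proves the first assertion.

Finally, $|p(x)|\le C\delta\rho_*^{-\deg p}=O(\varepsilon)$ and $|\mu_ix_i-1|\le\delta$. Together with (9), this yields $\int PE\,d\theta=O(\varepsilon^2)$ over a full or partial revolution. The integral of $P$ is at most $2\pi+O(\varepsilon)$, and equals $2\pi+O(\varepsilon)$ over a full revolution. Since $6<2\pi<7$, both reward bounds follow. ∎

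## Appendix II. Proofs of Lemmas

### A. Lemma 1

Take $\gamma$ so small that $|G(\mathrm i\Omega)|<1$ at all $\Omega\in\mathcal W\cup\{0\}$ other than the $\omega_k$.

**Step 1: the Hurwitz property.** By (3) and the maximum principle, $\operatorname{Re}Z\ge0$ in the right half-plane. The same holds for $s\omega_k^2/(s^2+\omega_k^2)$. So $s(1+G(s))$ has positive real part when $\operatorname{Re}s>0$.

A zero $\mathrm i\Omega$ of $1+G$ would have $|\Omega|\in\mathcal W\cup\{0\}$ by (3), which our choice of $\gamma$ excludes. Also $\mathsf n(\pm\mathrm i\omega_k)\ne0$. Hence $\mathsf d+\mathsf n$ is Hurwitz. Since tanh is bounded, all solutions are bounded.

**Step 2: an energy function.** The nominal $G$ has exactly $N$ poles, counted with multiplicity. So (1) is linearly equivalent to

$$\ddot q_k+\omega_k^2q_k=\omega_k^2\upsilon,\qquad \dot\chi=A_H\chi+b_H\upsilon,\qquad y=\sum_kq_k+y_H .$$

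Here $\upsilon=-\gamma\psi(y)$, $y_H=c_H\chi$, and $(A_H,b_H,c_H)$ is a minimal realization of $H_0$.

Choose $c_W$ so that the output $o=c_W\chi+\upsilon$ has transfer function $W$. Let $\Pi$ solve $A_H^\top\Pi+\Pi A_H=-c_W^\top c_W$. For every input $\upsilon$,

$$\tfrac{d}{dt}\chi^\top\Pi\chi+o^2=\upsilon\,\big(2b_H^\top\Pi\chi+2c_W\chi+\upsilon\big).$$

Average this identity over sinusoidal steady states. The transfer function of the bracket then has real part $|W|^2$ on the imaginary axis. It is real, stable and proper, so it equals $Z$. By controllability the bracket is $\dot y_H$. Consequently

$$\mathcal E=\frac12\sum_k\Big(\frac{\dot q_k^2}{\omega_k^2}+q_k^2\Big)+\gamma\int_0^y\psi+\chi^\top\Pi\chi\qquad\text{satisfies}\qquad\dot{\mathcal E}=-o^2 .$$

**Step 3: limit sets.** By LaSalle's principle, $o\equiv0$ along any solution in a limit set. Then $\upsilon$ is annihilated by the numerator of $W$, viewed as a differential operator. So $\upsilon$ is an exponential polynomial, and by (2) so is $y$.

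The identity $\sinh y=(y+\upsilon/\gamma)\cosh y$ therefore extends to complex time. It shows that the entire function $y$ omits every zero of cosh. By Picard's theorem, $y$ is constant. Now (2) gives $y=-G(0)\psi(y)$. Since $|G(0)|<1$ and $|\psi(y)|\le|y|$, we get $y=0$. Equation (1) then gives $\eta=0$. ∎

### B. Lemma 2

**Step 1: coordinates.** At the nominal parameters, the linearization has the simple eigenvalues $\pm\mathrm i\omega_k$, and all others equal $-1$. The center manifold theorem with parameters [16, Ch. 2] gives a locally invariant graph through the origin over the center subspace. It has any prescribed finite smoothness, jointly in the state and the parameters.

Let $\zeta$ be the deviation from this graph. It satisfies a linear equation whose coefficient matrix is uniformly close to the stable block. This gives the bound on $\zeta$. The center coordinates obey the reduced equation up to $O(|\zeta|)$.

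Since $m\mapsto m\cdot\omega$ is injective on $\{|m|\le M\}$, the only resonant monomials of degree at most $M$ in the $k$th equation are $z_k$ times monomials in $I$. The normal form theorem with parameters [16, Ch. 3] removes all the others. It gives

$$\dot z_k=\Gamma_k(I)z_k+O(|z|^{M+1}),\qquad y=Y(z)+O(|z|^{M+1}),\qquad Y=\sum_mY_m(I)z^{[m]}$$

on the manifold, with $C^1$ coefficients and uniform remainders.

Observability gives $Y_{e_k}(0)\ne0$. The substitution $z_k\mapsto Y_{e_k}(I)z_k$ commutes with rotations of the phases, so it preserves this form. We may thus assume $Y_{e_k}=1$.

Put $J_k=2I_k\operatorname{Re}\Gamma_k$ and $\Omega_k=\operatorname{Im}\Gamma_k$. The number $\Gamma_k(0)$ is a root of $s^2+2\nu s+\omega_k^2$, so its real part is $-\nu$. This proves (i).

**Step 2: harmonic equations.** Let $\nu=0$, and compute modulo terms of degree greater than $M$ in $(z,\bar z)$. Write $\psi(Y)=\sum_m\psi_m(I)z^{[m]}$. Let $\mathcal D$ be differentiation along $\dot z_k=\Gamma_kz_k$.

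The operator $\mathcal D$ preserves the space of terms $a(I)z^{[m]}$. On this space it is $\mathrm i\,m\cdot\omega$ plus a nilpotent operator. Invariance of the manifold gives $\mathsf d(\mathcal D)Y=-\mathsf n(\mathcal D)\psi(Y)$. With $T=1/G$, this means

$$Y_mz^{[m]}=-G(\mathcal D)\big(\psi_mz^{[m]}\big)\quad(|m|\ne1),\qquad T(\mathcal D)z_k=-\psi_{e_k}z_k. \tag{10}$$

Since $\psi$ is odd and $O(y^3)$, induction on the degree shows that only odd $|m|$ occur.

Let $\alpha\ge1$ be the lowest degree in $I$ appearing in any $\operatorname{Re}\Gamma_k$, with $\alpha=\infty$ if they all vanish. We have

$$\mathcal D\big(az^{[m]}\big)=\Big[\Big(\mathrm i\,m\cdot\Omega+\sum_k|m_k|\operatorname{Re}\Gamma_k\Big)a+J\cdot\nabla a\Big]z^{[m]},\qquad J=O(r^{\alpha+1}).$$

Hence the first equation in (10) gives

$$Y_m=-G(\mathrm i\,m\cdot\Omega)\,\psi_m+O(r^\alpha)\qquad(|m|\ge3). \tag{11}$$

The second gives $-\psi_{e_k}=T(\Gamma_k)+O(r^{\alpha+1})$. As $T'(\mathrm i\omega_k)=2\mathrm i/(\gamma\omega_k)$,

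$$-\psi_{e_k}=T(\mathrm i\Omega_k)+\frac{2\mathrm i}{\gamma\omega_k}\operatorname{Re}\Gamma_k+O(r^{\alpha+1}). \tag{12}$$

The cubic term of $\psi$ gives $\psi_{e_k}=2r-I_k+O(r^2)$. The real part of (12) then yields (5).

On the imaginary axis, $\operatorname{Im}G=\gamma\operatorname{Im}H$ away from the poles, and $\operatorname{Im}H$ vanishes to order at least $M$ at $\omega_k$. So $\operatorname{Im}T(\mathrm i\Omega_k)=O(r^M)$. Take imaginary parts in (12) and multiply by $\gamma\omega_kI_k$. Including the truncation error,

$$J_k=-\gamma\omega_kI_k\operatorname{Im}\psi_{e_k}+O(r^{\alpha+2}+r^{d+3}). \tag{13}$$

**Step 3: power balance.** Let $\phi_k=\arg z_k$. The function $\psi(Y)\,\partial Y/\partial\phi_k$ is a derivative in $\phi_k$, so its mean over the phases is zero. Pairing $m$ with $-m$ gives

$$\sum_{m\cdot\omega>0}m_k\operatorname{Im}\big(Y_m\overline{\psi_m}\big)\,|z^{[m]}|^2=O(r^{d+3}).$$

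The terms with $|m|=1$ contribute $-I_k\operatorname{Im}\psi_{e_k}$. The other terms have $|m|\ge3$, so substituting (11) in them costs $O(r^{\alpha+3}+r^{d+3})$. Together with (13), this gives

$$J=S+O(r^{\alpha+2}+r^{d+3}).$$

The lowest degree in $J$ is $\alpha+1$. If $S=O(r^e)$ with $e\le d+2$, it follows that $\alpha+1\ge e$. Hence $J=S+O(r^{e+1})$, which is (ii).

**Step 4: leading coefficients.** The coefficient of $z^{[m]}$ in $\psi(Y)$ is a polynomial with rational coefficients in the numbers $Y_{m'}(0)$ with $|m'|\le|m|-2$. These equal $1$ when $|m'|=1$. Otherwise they equal $-G(\mathrm i\,m'\cdot\omega)\psi_{m'}(0)$, by (11).

Induction gives the polynomial in (iii), with constant term $\psi^{(|m|)}(0)/\prod_k|m_k|!$. This is nonzero because every odd Taylor coefficient of tanh is nonzero. ∎

## Appendix III. Proofs of Theorems

### A. Theorem 1

**Step 1: choice of the filters.** For the nominal loop, Lemma 2(iii) shows that each $\psi_m(0)$ in (6) is a nonzero polynomial in $\gamma$. Fix a rational $\gamma>0$ for which Lemma 1 holds and none of them vanishes. When $|m|=d$, the number $|\psi_m(0)|^2$ is rational and does not depend on the admissible $H_1$.

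Group the $m$ with $|m|=d$ and $m\cdot\omega>0$ by the monomial $|z^{[m]}|^2$ in $I$. Each group contains all choices of signs, up to an overall sign. So its vectors $(\omega_km_k)_k$ span the coordinate subspace of the variables occurring in that monomial. The corresponding coefficient vector of any $F\in\mathcal K_{n,d}$ lies in this subspace. There are therefore linear forms $t_m(F)$ with rational coefficients such that

$$F_k(I)=\gamma^2\omega_k\sum_{|m|=d,\ m\cdot\omega>0}m_k\,t_m(F)\,|\psi_m(0)|^2\,|z^{[m]}|^2 .$$

Since $L>2M|\mathcal W|$, Hermite interpolation lets us prescribe the first $M$ Taylor coefficients of $H_1$ at each point $\mathrm i\omega'$, $\omega'\in\mathcal W$. We use conjugate data at $-\mathrm i\omega'$. Choose two admissible filters:

- $H_F$ depends linearly on $F$, with rational coefficients, and satisfies $H_F(\mathrm i\,m\cdot\omega)=\mathrm i\,t_m(F)$ for $|m|=d$, $m\cdot\omega>0$.
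- $H_*$ has rational coefficients. It has value $0$ and derivative $-1$ at each $\mathrm i\,d\omega_k$, and vanishes to order at least $M$ at the other points $\mathrm i\omega'$.

Use (4) with $H_1=\tau(H_*+H_F)$. The weights are then polynomials in $(F,\tau,\nu)$ with rational coefficients. Part (a) follows from Lemma 1, continuity, and the form of $\mathsf d$.

**Step 2: the remainder.** We apply Lemma 2(ii) three times, with $\nu=0$. In each case the terms of (6) with $|m|<d$ are $O(r^M)$.

First, $S=\tau F+O(r^{d+1})$. So $J=\tau F+O(r^{d+1})$.

Second, let $F=0$. By (5), the terms $m=de_k$ give $J=-\tau U+O(r^{d+2})$, where

$$U_k=\tfrac12\gamma^3d^2\omega_k^2\,|\psi_{de_k}(0)|^2\,(2r-I_k)I_k^d,\qquad \sum_kU_k\ge cr^{d+1}.$$

Third, let $\tau=0$. Then $J=-U'$ with $U'$ homogeneous of degree $d+2$. By (3),

$$\sum_kU_k'=\gamma^2\sum_{|m|=d+2,\ m\cdot\omega>0}|W(\mathrm i\,m\cdot\omega)|^2\,|\psi_m(0)|^2\,|z^{[m]}|^2\ge cr^{d+2}.$$

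The inequality comes from the terms $m=(d+2)e_k$, whose frequencies lie outside $\mathcal W$.

The coefficients of $J$ are Lipschitz in $(H_1,\nu)$. Combining the three cases, for $\|F\|\le1$,

$$J=\tau F-2\nu I-\tau U-U'+O\big(\nu r^2+\tau\|F\|r^{d+1}+\tau r^{d+2}\big).$$

Let $R$ be $J-\tau F$ plus the $O(r^{d+5/2})$ term in Lemma 2(i). For small $\delta_0$, all error terms are absorbed by the three dissipative terms. This gives (7) and proves (b).

**Step 3: global behavior.** Near the nominal parameters, the matrices $\mathcal A-l\mathcal C$ share a quadratic Lyapunov function, and $b\tanh y$ is uniformly bounded. So every solution enters one fixed closed ball.

The set $\{|z|,|\zeta|<\delta_1\}$ contains an open neighborhood of the origin that does not depend on the parameters. By Lemma 1, the nominal flow carries each point of the ball into this neighborhood at some time. The same is true for nearby points and nearby parameters. Compactness of the ball proves (c). ∎

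### B. Theorem 2

**Step 1: the amplitude field.** Identify $\Delta$ with the standard simplex through its barycentric coordinates $\iota=(\iota_1,\dots,\iota_n)$. Regard $f$ as a tangent vector, so that its components sum to zero. Both $\rho Qf$ and $\rho Qg$ are polynomials in $(\iota,\mu)$ with rational coefficients. Put $\Lambda=\rho Q\prod_k\iota_k$ and

$$F(I)=\beta\,r^d\,\big[\Lambda\,(f+\kappa g\,\iota)\big]_{\iota=I/r}, \tag{14}$$

with positive rational constants $\kappa,\beta$ to be chosen. For a large odd $d$, independent of $\kappa,\beta,\mu$, we have $F\in\mathcal K_{n,d}$. Apply Theorem 1 with this $n$ and $d$.

**Step 2: proof of (I).** Take $h$ from Proposition 1(i), and put $V(I)=r\,e^{\kappa h(I/r)}$ with $V(0)=0$. This function is Lipschitz on the nonnegative orthant. Away from zero, $\nabla V=(1,\dots,1)+O(\kappa)$ uniformly in $a$.

Fix $\kappa\le1$ so small that $r/2\le V\le2r$ and, by (7), $\nabla V\cdot R\le-c\varpi/2$. Then fix $\beta$ so that $\|F\|\le\delta_0$ for all $\mu\in[0,1]^{j_0}$. We have

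$$\nabla V\cdot F=\beta\kappa\,r^{d-1}\Lambda V\,(g+\nabla h\cdot f)\le0,$$

and the inequality extends to $\rho=0$ by continuity. Hence, within the chart and for almost every $t$,

$$\dot V\le-c\,r^{d+2}+Ce^{-t/2}|\zeta(0)|.$$

In particular, $V(t)\le V(0)+C|\zeta(0)|$, so the origin is stable. There is also a $\delta_1>0$, independent of $a,\tau,\nu$, such that solutions starting in $\{|z|,|\zeta|<\delta_1\}$ stay in a compact part of the chart. Along them $\int r^{d+2}dt<\infty$ and $\dot r$ is bounded. So they tend to zero.

Fix a rational $\tau\in(0,\min(1,\tau_0)]$, where $\tau_0$ is given by Theorem 1(c) for this $\delta_1$. Define $l(\mu,\nu)$ and $b(\mu,\nu)$ as the weights of Theorem 1 at $(F,\tau,\tau\nu)$. The Hurwitz assertions follow from Theorem 1(a). Every solution visits the $\delta_1$-neighborhood, so the origin is globally asymptotically stable.

Let $\nu>0$. Since $\mathcal A-l\mathcal C$ is Hurwitz, $|\eta(t)|\le Ce^{-ct}|\eta(0)|+C$. Convergence is uniform on bounded sets and exponential near zero. These three facts give global exponential stability.

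**Step 3: proof of (II).** The constants $\kappa,\beta,\tau$ are now fixed. Work on the invariant set $\zeta=0$, and let $\xi$ be the point with barycentric coordinates $I/r$. In the time $d\theta=\tau\beta r^{d-1}\Lambda\,dt$, (7) and (14) give

$$\xi'=f(\xi)+D,\qquad(\log r)'=\kappa g-\lambda,\qquad|D|\le C\lambda,\qquad\lambda=\frac{-\sum_kR_k}{\tau\beta r^d\Lambda}.$$

Take $\rho_*$, $\delta$ and the initial value of $\xi$ from Proposition 1(ii). Put

$$\sigma=\rho_*^{\ell_2},\qquad r_-=\rho_*^3\sigma^2\delta^4,\qquad r_+=\rho_*\delta^4,$$

and suppose $\nu\le r_-^d$. In the region of Proposition 1(ii) we have $c\sigma^2\rho_*^2\le\Lambda\le C\rho_*^2$. For $r_-/4\le r\le4r_+$, the quantity $\varpi$ is comparable to $r^{d+1}$. Hence

$$\frac{c\,r}{\rho_*^2}\le\lambda\le\frac{C\,r}{\sigma^2\rho_*^2}\le C\rho_*\delta^3, \tag{15}$$

where the last step uses $\delta\le\sigma^2\rho_*^2$.

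For large $x_0^*$, this range of $r$ lies in the chart and $|D|\le\delta^3$. So Proposition 1(ii) applies for as long as $r$ remains in the range. With (15), it gives three facts:

- During a full or partial revolution, $r$ changes by a factor between $1/2$ and $2$.
- If a revolution starts with $r\ge r_+$, then $\int\lambda\,d\theta\ge c\delta^4/\rho_*>7\kappa\delta^4$. So $r$ is smaller at its end.
- If a revolution starts with $r\le r_-$, then $\int\lambda\,d\theta\le C\rho_*\delta^4\le\kappa\delta^4$. So $\log r$ gains at least $5\kappa\delta^4$.

Start with $r=r_-$. By induction, every revolution starts with $r\in[r_-/2,2r_+]$, and $r$ never leaves $[r_-/4,4r_+]$. Since $d\theta/dt$ is bounded above and below by positive constants, this holds for all $t\ge0$. The solution stays bounded away from zero.

If $\nu=0$, then (15) holds for all $0<r\le4r_+$. By the third fact, solutions with arbitrarily small initial $r$ reach $r_-$. So the origin is unstable.

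All the largeness requirements on $x_0^*$ are met above an integer threshold $k_*$ that depends only on $p$ and $j_0$. Take $x_0^*=\max(k_*,\|x^*\|_\infty)$. The number $r_-^d$ is a fixed negative power of $x_0^*$. It is therefore at least $(2+\|x^*\|_\infty)^{-K}$ for a suitable fixed $K$. ∎
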